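# Optimal steering between singular distributions when every control has infinite cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to steer a diffusion between two distributions with finite second moments. The target may be singular, and then every control has infinite cost. We assume that the control acts in the directions of the noise, that the uncontrolled transition density obeys two-sided Gaussian bounds, and that the running cost has quadratic growth and is uniformly convex, with bounded Hessian, in the control. This includes controllable time-invariant linear systems, uniformly elliptic diffusions, and sub-Riemannian diffusions on compact manifolds. The cost need not be a relative entropy, so no Schrödinger system is available. We prove that exactly one admissible evolution is optimal on every proper initial interval. It is generated by a state feedback and depends continuously on both marginals. The excess cost of any competitor has an upper limit at least proportional to its relative entropy from this evolution. The evolution also minimizes the upper logarithmic growth rate of the cost path by path. That rate is comparable to the local codimension of the target at the landing point, and equals it for the squared norm of the control.

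## I. Introduction

Schrödinger's problem of interpolating between two observed distributions is equivalent to steering a diffusion with least energy [2], [3]. For linear systems and Gaussian marginals it has become the theory of covariance steering [4]. For general convex costs it has become stochastic optimal transport [5]–[7]. These theories select a control by minimizing a cost, which requires the cost to be finite.

Finiteness fails whenever the target is a point, lies on a submanifold, or is otherwise singular. Ciccone, Chen, Georgiou and Pavon [1] constructed a feedback joining two degenerate Gaussian laws, and left open how strategies of infinite energy should be compared. They also suggested calling a control optimal if it is the limit of regularized optimal controls, whatever the regularization.

When the cost is the relative entropy, a candidate is known in advance: the $h$-process of Jamison [8]. Fleming and Sheu [9] treated point targets by adding a penalty before the final time. Ghosal, Nutz and Bernton [10] proved existence, uniqueness and stability of the static entropic coupling at infinite cost, in analogy with McCann's theorem for optimal transport [11]. A transport relaxation of the constraints is studied in [12]. These results use the product structure of entropic optimizers. That structure is lost as soon as the control weight is not matched to the noise covariance [13], [14]. Section II shows that the Schrödinger bridge can then be wrong already at leading order.

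We solve the steering problem without it. We work under Gaussian bounds on the prior (Assumption 1), with a uniformly convex cost of quadratic growth (Assumption 2), and with any two marginals of finite second moment. Let $J_t$ be the expected cost up to time $t<T$, and let $\lambda,\Lambda$ bound the Hessian of the cost in the control.

1. Exactly one admissible law $P$ minimizes each $J_t$ given its own marginals at $0$ and $t$. It is generated by a feedback, and every regularization of the marginals in the Wasserstein metric $W_2$ leads to it (Theorem 2).
2. Every admissible $Q$ satisfies $\limsup_{t\nearrow T}[J_t(Q)-J_t(P)]\ge\lambda H(Q|P)$, where $H$ is relative entropy (Theorem 1).
3. Almost surely, no control reaches the same landing point with a smaller upper growth rate of the cost, measured against $\log\frac1{T-t}$. The optimal rate lies between $\lambda/2$ and $\Lambda/2$ times the local codimension of the target (Theorem 3).

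The optimality notions in the first two statements are adapted from finite and weakly overtaking optimality in infinite-horizon control [15]. Averaged relations between Gaussian smoothing and information dimension are known [16], [17], as is a description of Hausdorff dimension by the growth of martingales [18]. Our proofs adapt Csiszár's Pythagorean inequality [19] and use a blow-up argument of Keller–Osserman type. Their central step is to show that an optimal path retains no information at time $T$ other than its landing point.

Section II gives two motivating examples. Section III collects known facts, and Section IV formulates the problem. Section V contains the results and Section VI two applications. Section VII discusses limitations. Two technical proofs are in the Appendix.

## II. Two variations on the Brownian bridge

Let $dX=u\,dt+dW$ in $\mathbb R^n$, with $X_0=0$ and running cost $\frac12u'Ru$, $R\succ0$. Fix a unit vector $\nu$, put $q=\nu'R^{-1}\nu$, and consider
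$$u^*(t,x)=-\frac{R^{-1}\nu\,\nu'x}{q\,(T-t)}.$$
Under $u^*$ the component $\nu'X$ is a Brownian bridge, and $X_T$ is Gaussian with support $\nu^\perp$. For any control, Itô's formula gives
$$J_t+\frac{\mathbb E(\nu'X_t)^2}{2q(T-t)}=\frac1{2q}\log\frac T{T-t}+\frac12\mathbb E\int_0^t(u-u^*)'R(u-u^*)\,ds .$$
Thus $u^*$ is optimal on each $[0,t]$ given the law of $X_t$, and its cost grows like $\frac1{2q}\log\frac1{T-t}$. The Schrödinger bridge with the same marginals pushes along $\nu$ instead, and its coefficient is $\frac12\nu'R\nu$. This is strictly larger unless $\nu$ is an eigenvector of $R$.

Next take $n=1$ and the target $\delta_0$, and switch off the feedback $-x/(T-t)$ during an interval $[s,s']$. The saving at time $s'$ is as large as we please if $s'$ is close to $T$. Repeating this along a sparse sequence of intervals, we still reach the target, and the excess cost has lower limit $-\infty$. This is why upper limits and averages appear below.

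## III. Review of previous results

The state space is $\mathbb R^n$ or a compact connected manifold, and $\mathrm{vol}$ is Lebesgue measure or a smooth volume. Consider
$$dX_t=f(t,X_t)\,dt+\sigma(t,X_t)\,dY_t,\qquad dY_t=u_t\,dt+dW_t .\tag{1}$$
On $\mathbb R^n$ the coefficients are continuous and uniformly Lipschitz in $x$. On a manifold they are smooth, and the equation is in Stratonovich form.

A *control* on $I=[a,b]$ is a progressive process with $\mathbb E\int_I|u|^2dt<\infty$, on any filtered space that carries $X_a$ and the Wiener process $W$. The law $P$ of $(X_t,Y_t-Y_a)_{t\in I}$ is then a *controlled law*, and $P_t$ denotes the law of $X_t$. On $[0,T)$ we require this on every $[0,t]$, as in [1]. The *prior* $\Pi^\mu$ corresponds to $u=0$ and initial law $\mu$. The canonical filtration is $(\mathcal F_t)$.

We use two facts from Girsanov theory [2], [20].

**(F1)** A law $P$ on $I$ is controlled if and only if $H(P|\Pi^{P_a})<\infty$. It is then generated by a unique $\mathcal F_t$-predictable control $u^P$, which is the conditional expectation of any other control generating it. Moreover, $P$-a.s.,
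$$\log\frac{dP}{d\Pi^{P_a}}=\int_Iu^P\cdot dW+\frac12\int_I|u^P|^2dt,$$
and $H(P|\Pi^{P_a})$ equals the *energy* $\mathcal E_I(P):=\frac12\mathbb E\int_I|u^P|^2dt$.

**(F2)** Under a change of probability with density at most $N$, a Wiener process acquires an adapted drift $v$. In the new probability, $\mathbb E\int|v|^2dt\le2\log N$.

We also use the joint lower semicontinuity of $H$ and the inequalities
$$\mathbb E_QZ\le H(Q|P)+\log\mathbb E_Pe^Z,\qquad Q(G)\log\frac1{P(G)}\le H(Q|P)+\log2.\tag{2}$$

**Assumption 1.** Over each interval $I\subset[0,T]$, the prior has a transition density $p_I(x,y)$, continuous in $x$. There are metrics $d_I$, inducing the topology and having compact closed balls $B_I(x,r)$, and a constant $C_0$, such that for $I'\subset I$
$$C_0^{-1}\big(|I|/|I'|\big)^{1/2}d_I\le d_{I'}\le C_0\big(|I|/|I'|\big)^{C_0}d_I,\tag{3a}$$
$$\mathrm{vol}\,B_I(x,2r)\le C_0\,\mathrm{vol}\,B_I(x,r),\tag{3b}$$
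$$C_0^{-1}e^{-C_0d_I(x,y)^2}\le p_I(x,y)\,\mathrm{vol}\,B_I(y,1)\le C_0e^{-d_I(x,y)^2/C_0}.\tag{3c}$$

The assumption holds in the following cases.

**(E1) Linear systems** $d\zeta=A\zeta\,dt+B\,dY$ with $(A,B)$ constant and controllable. Use the coordinate $X_t=e^{A(T-t)}\zeta_t$ and put
$$M_I=\int_Ie^{A(T-t)}BB'e^{A'(T-t)}dt,\qquad d_I(x,y)=|M_I^{-1/2}(x-y)|.$$
Only (3a) needs an argument. The function $g(t)=B'e^{A'(T-t)}z$ solves a fixed linear differential equation of order $n$. Rescaling $I$ to unit length keeps its coefficients in a compact set. Hence, uniformly in $z$ and $s\in I\subset[0,T]$ (cf. [21]),
$$z'M_Iz\asymp\sum_{j<n}|I|^{2j+1}|g^{(j)}(s)|^2.\tag{4}$$
Taking $s\in I'$ gives (3a). Time-varying linear systems are covered when their Gramians satisfy (3a).

**(E2) Elliptic diffusions** on $\mathbb R^n$, with $f=0$ and with $\sigma$ square and $\sigma,\sigma^{-1}$ bounded. Here $d_I(x,y)=|x-y|/\sqrt{|I|}$, and (3c) is the usual two-sided Gaussian estimate [22].

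**(E3) Sub-Riemannian diffusions** on a compact manifold, with generator $-\frac12\sum\sigma_i^*\sigma_i$ for time-independent, bracket-generating fields $\sigma_i$. Here $d_I$ is the Carnot–Carathéodory distance divided by $\sqrt{|I|}$. Then (3b) is proved in [23] and (3c) in [24].

## IV. Problem statement

Put $d=d_{[0,T]}$ and fix a point $o$. Write $\|x\|=d(o,x)$ and $m(\mu)=\int\|x\|^2d\mu$. The Wasserstein metric $W_2$ refers to $d$. Prescribed marginals and initial laws have $m<\infty$.

**Assumption 2.** The running cost $L(t,x,u)\ge0$ is continuous and is $C^2$ in $u$. For some $0<\lambda\le\Lambda$ and $C_1$,
$$\lambda\,\mathrm{Id}\preceq\nabla_u^2L\preceq\Lambda\,\mathrm{Id},\qquad L(t,x,0)\le C_1(1+\|x\|^2).$$

The assumption is preserved when $u$ is replaced by $G(t,x)^{-1}(u-F(t,x))$, where $F,G$ are continuous, $F$ has linear growth, and $G,G^{-1}$ are bounded. It therefore accommodates an additional nonlinear drift $\sigma F$ and a mismatched input matrix $\sigma G$. For example, inertial particles in a nonlinear force field of linear growth are covered through (E1).

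Define
$$J_I(P)=\mathbb E\int_IL(t,X_t,u^P_t)\,dt,\qquad V_I(\alpha,\beta)=\inf\{J_I(S):S_a=\alpha,\ S_b=\beta\},$$
the infimum being over controlled laws on $I=[a,b]$. A subscript $t$ on $J$, $\mathcal E$ or $V$ stands for $[0,t]$.

By (F1) and Jensen's inequality, no control generating $P$ costs less than $u^P$. In particular, $V_I(P_a,P_b)\le J_I(P)$ also when $P$ is defined on a longer interval. Laws on adjacent intervals with a common marginal can be concatenated, conditionally independently given the common state. Their costs then add. It follows that a law which is optimal on $[0,t]$ for its marginals is optimal on every shorter $[0,s]$.

**Definition 1.** A controlled law $P$ on $[0,T)$ is *admissible* for $(\mu_0,\mu_T)$ if $P_0=\mu_0$, $P_t\to\mu_T$ weakly as $t\nearrow T$, and $\sup_tm(P_t)<\infty$. It is an *$L$-bridge* if, in addition,
$$J_t(P)=V_t(P_0,P_t)\quad\text{for all }t<T.$$

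An admissible law that is not an $L$-bridge can be improved on some $[0,t]$. This lowers its cost by a fixed amount at all later times. So only $L$-bridges can reasonably be called optimal.

**Problem 1.** Determine whether an $L$-bridge exists, whether it is unique and stable, and whether it outperforms the other admissible laws.

Assumptions 1 and 2 are in force from now on. The letter $C$ denotes constants that depend only on the system, $T$, $o$ and $L$, and never on the marginals.

## V. Main results

We begin with elementary estimates, proved in the Appendix. Let $\chi(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Proposition 1.** *For $I'\subset I=[a,b]$, all $x,y,z$, and every controlled law $P$,*
$$\log\frac{p_{I'}(z,y)}{p_I(x,y)}\le C\Big(1+\log\frac{|I|}{|I'|}+d_I(x,y)^2\Big),\tag{5}$$
$$\mathbb E\sup_{t\in I}d_I(X_a,X_t)^2\le C(1+\mathcal E_I(P)).\tag{6}$$
*The function $\sqrt L$ is $\sqrt{\Lambda/2}$-Lipschitz in $u$, and*
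$$\sqrt{\lambda/2}\,|u|-C(1+\|x\|)\le\sqrt L\le\sqrt{\Lambda/2}\,|u|+C(1+\|x\|),\tag{7}$$
$$J_I(P)\le C\big(\mathcal E_I(P)+|I|(1+m(P_a))\big),\qquad\mathcal E_t(P)\le C\big(1+m(P_0)+J_t(P)\big).\tag{8}$$
*A mixture $P=(1-\theta)P^1+\theta P^2$ on $[0,t]$, with $0<\theta<1$, is controlled if and only if both components are. In that case $\delta_I:=(1-\theta)J_I(P^1)+\theta J_I(P^2)-J_I(P)$ is nonnegative for each $I\subset[0,t]$, and*
$$\delta_{[0,t]}\le\Lambda\mathcal I\le\Lambda\chi(\theta),\qquad\mathcal I:=(1-\theta)H(P^1|P)+\theta H(P^2|P).\tag{9}$$
*If $P^1_0=P^2_0$, then also $\delta_{[0,t]}\ge\lambda\mathcal I$. Each $V_I$ is jointly convex.*

The next result takes the place of the Schrödinger potentials. We write $H_t$ for relative entropy on $\mathcal F_t$.

**Proposition 2.** *Let $P$ be an $L$-bridge and $Q$ a controlled law on $[0,t]$, $t<T$.*

*(a) If $Q_0=P_0$ and $Q_t=P_t$, then $J_t(Q)\ge J_t(P)+\lambda H_t(Q|P)$.*

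*(b) If $dQ/dP$ is bounded, then $J_t(Q)\le V_t(Q_0,Q_t)+\Lambda H_t(Q|P)$.*

*(c) Under $P$, the past and the future are conditionally independent given the present state, and $u^P_t$ is a function of $(t,X_t)$.*

*Proof.* (a) The law $P^\theta=(1-\theta)P+\theta Q$ has the marginals of $P$ at $0$ and $t$. Hence
$$J_t(P)\le J_t(P^\theta)\le(1-\theta)J_t(P)+\theta J_t(Q)-\lambda\theta H_t(Q|P^\theta).$$
Divide by $\theta$, let $\theta\to0$, and use lower semicontinuity.

(b) For small $\theta$ write $P=(1-\theta)P^1+\theta Q$. Since $dP^1/dP=1+O(\theta)$ uniformly, $H_t(P^1|P)=O(\theta^2)$. Let $S$ be controlled, with the marginals of $Q$ at $0$ and $t$. By (9), and then by comparing $P$ with $(1-\theta)P^1+\theta S$,
$$(1-\theta)J_t(P^1)+\theta J_t(Q)-\Lambda\theta H_t(Q|P)-O(\theta^2)\le J_t(P)\le(1-\theta)J_t(P^1)+\theta J_t(S).$$
Cancel the common term, divide by $\theta$, and let $\theta\to0$.

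(c) Concatenating the restrictions of $P$ to $[0,s]$ and $[s,t]$ preserves the marginals and does not raise the cost. By (a) it reproduces $P$, which is the Markov property. Consequently $h^{-1}\mathbb E[Y_{t+h}-Y_t|\mathcal F_t]$ is a function of $(t,X_t)$. As $h\to0$ it converges to $u^P_t$ in $L^1(dt\otimes P)$, locally in time. ∎

We next bound the cost of joining a given evolution.

**Proposition 3.** *Let $I'=[r,b]\subset I=[a,b]$ and let $P$ be controlled on $I'$. Let $\xi,\xi'$ be random states with $\xi'\sim P_r$. Given both, draw $\eta$ from $P(X_b\in\cdot\,|X_r=\xi')$. Then there is a controlled law $S$ on $I$ under which $(X_a,X_b)\sim(\xi,\eta)$, and*
$$J_I(S)\le C\Big(1+\log\frac{|I|}{|I'|}+\mathcal E_{I'}(P)+\mathbb E\,d_I(\xi,\xi')^2+|I|\,\mathbb E\|\xi\|^2\Big).$$

*Proof.* Let $\pi$ be the conditional law of $\eta$ given $(\xi,\xi')$. Then
$$\mathbb E\,H(\pi|p_I(\xi,\cdot))=\mathbb E\,H(\pi|p_{I'}(\xi',\cdot))+\mathbb E\log\frac{p_{I'}(\xi',\eta)}{p_I(\xi,\eta)}.$$
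The first term is at most $\mathcal E_{I'}(P)$ by data processing. Bound the second by (5), noting that (3a) and (6) give
$$\mathbb E\,d_I(\xi,\eta)^2\le2\,\mathbb E\,d_I(\xi,\xi')^2+C(1+\mathcal E_{I'}(P)).$$
By convexity, the same bound holds when $\pi$ is replaced by the law of $\eta$ given $\xi$ alone. Start the prior from the law of $\xi$, and reweight it by the function of $(X_a,X_b)$ that produces the law of $(\xi,\eta)$. By (F1), the energy of the resulting law $S$ is the entropy just bounded. Apply (8). ∎

Introduce the dyadic scales
$$t_k=T(1-2^{-k}),\qquad I_k=[t_k,t_{k+1}],\qquad d_k=d_{[t_k,T]}.$$
By (3a), $d_k\asymp d_{I_k}$ and $d_k\le C2^{-(j-k)/2}d_j$ for $j\ge k$. Two evolutions with logarithmic energy and the same target can be exchanged at a cost that is bounded on average over these scales.

**Proposition 4.** *Let $Q$ be controlled on $[0,T)$, with $\mathcal E_{t_k}(Q)\le D+\rho k$ for all $k$, where $D,\rho\ge0$. Then $X_t$ converges almost surely and in mean square to a limit $X_T$, and*
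$$\mathbb E\sup_{t\ge t_k}d_k(X_t,X_T)^2\le C\sum_{j\ge k}2^{-(j-k)/2}(1+\mathcal E_{I_j}(Q)).\tag{10}$$
*Let $P$ obey the same energy bound and have the same terminal law. Couple $X\sim Q$ and $X'\sim P$ so that $X_T=X_T'$. Let $S^k$ be the law given by Proposition 3 for $I=I'=I_k$ and $(\xi,\xi')=(X_{t_k},X'_{t_k})$. Then $S^k$ joins $Q_{t_k}$ to $P_{t_{k+1}}$, and*
$$\sum_{k<N}J_{I_k}(S^k)\le C(1+\rho)N+C(D+m(Q_0)).\tag{11}$$

*Proof.* The $d_k$-oscillation of $X$ after time $t_k$ is at most $C\sum_{j\ge k}2^{-(j-k)/2}\sup_{t\in I_j}d_j(X_{t_j},X_t)$. The Cauchy–Schwarz inequality and (6) give the convergence and (10). For either law,
$$\sum_{k<N}\sum_{j\ge k}2^{-(j-k)/2}\mathcal E_{I_j}\le\sum_{i\ge0}2^{-i/2}\big(D+\rho(N+i)\big).$$
This controls $\sum_{k<N}\mathbb E\,d_k(X_{t_k},X'_{t_k})^2$, by the triangle inequality through $X_T$. Also $m(Q_{t_k})\le C(1+m(Q_0)+D+\rho k)$ by (6). Summing the bound of Proposition 3 gives (11). ∎

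Definition 1 places no restriction on how fast the energy diverges. We now show that logarithmic growth is automatic. The coefficient of $k$ in (12) does not depend on $Q$, and this will be essential.

**Proposition 5.** *Under an $L$-bridge $P$, the limit $X_T$ exists. Let $Q$ be any law on paths for which $\Theta:=1+H(Q|P)+m(Q_0)+m(Q_T)$ is finite. Then $Q$ is controlled, and*
$$\mathcal E_{t_k}(Q)\le C(\Theta+k),\qquad\sup_tm(Q_t)\le C\Theta.\tag{12}$$

*Proof.* Suppose first that $dQ/dP$ is bounded, which includes $Q=P$. Fix $k\ge1$ and set
$$e(t)=\mathcal E_t(Q),\qquad M_k=\sup_{t_k\le t<T}m(Q_t),\qquad D=1+H(Q|P)+m(Q_0)+M_k.$$
These quantities are finite. For $t_k\le r<b<T$, combine (8), Proposition 2(b), and Proposition 3 on $[r,b]\subset[0,b]$ with independent $\xi,\xi'$. We obtain
$$e(b)\le C_2\Big(D+\log\frac T{b-r}+e(b)-e(r)\Big).$$
Thus $e(b)-e(r)\le1$ implies $b-r\le T\exp(D+1-e(r)/C_2)$.

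The function $e$ is continuous and nondecreasing. Cut $[r,T)$ at the successive times at which it has gained one more unit. The lengths of the pieces are dominated by a geometric series, so
$$T-r\le CT\exp(D-e(r)/C_2).$$
Therefore $e(t_j)\le C(D+j)$ for $j\ge k$, and Proposition 4 applies. Since $d\le C2^{-k/2}d_k$, (10) gives
$$M_k\le2m(Q_T)+C2^{-k}(\Theta+M_k+k).$$
Choose $k$ with $C2^{-k}\le\frac12$. Then $M_k\le C\Theta$, which gives the energy bound. For $t\le t_k$, the moment bound follows from (6).

For general $Q$, apply this to the laws proportional to $\min(dQ/dP,N)\,P$. They converge to $Q$ in total variation, and their constants $\Theta$ converge to that of $Q$. Conclude by (F1) and lower semicontinuity. ∎

Let $\mathcal G_k$ be generated by $(X_t,Y_t-Y_{t_k})_{t\ge t_k}$, and let $\mathcal G_\infty=\bigcap_k\mathcal G_k$.

**Proposition 6.** *Under an $L$-bridge $P$, we have $\mathcal G_\infty=\sigma(X_T)$ up to null sets.*

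*Proof.* Clearly $X_T$ is $\mathcal G_\infty$-measurable. Take two paths $\omega,\omega'$ of law $P$, with a common endpoint and conditionally independent given it. Let $S^k$ and $(\xi,\xi',\eta)$ be as in Propositions 3 and 4. Let $\tilde P^k$ follow $P$ until $t_k$, and $S^k$ on $I_k$. By Proposition 2(a),
$$\lambda H_{t_{k+1}}(\tilde P^k|P)\le J_{I_k}(S^k).$$
By (11), the right side is bounded along a subsequence.

Let $G\in\mathcal G_\infty$. By the Markov property, $P(G|\mathcal F_{t_k})=\psi_k(X_{t_k})$ for some function $\psi_k$, and this martingale converges to $1_G$. So the events
$$N_k=\big\{|\psi_k(X_{t_k})-\psi_{k+1}(X_{t_{k+1}})|>\tfrac12\big\}$$
satisfy $P(N_k)\to0$. By (2), $\tilde P^k(N_k)\to0$ along the subsequence.

On the other hand, $\psi_k(\xi)\to1_G(\omega)$ and $\psi_k(\xi')\to1_G(\omega')$. Also $\psi_{k+1}(\eta)-\psi_k(\xi')\to0$ in probability, because $(\xi',\eta)$ is distributed as $(X_{t_k},X_{t_{k+1}})$ under $P$. Hence
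$$\tilde P^k(N_k)\to\Pr\{1_G(\omega)\ne1_G(\omega')\}=2\,\mathbb E\big[P(G|X_T)(1-P(G|X_T))\big].$$
The limit must vanish, so $G$ is determined by $X_T$. ∎

We can now compare strategies of infinite cost.

**Theorem 1.** *Under Assumptions 1 and 2, let $P$ be an $L$-bridge and let $Q$ be admissible for the same marginals. Then*
$$\limsup_{t\nearrow T}\,[J_t(Q)-J_t(P)]\ge\lambda H(Q|P).\tag{13}$$
*If $J_{t_k}(Q)=O(k)$, then moreover*
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}[J_{t_k}(Q)-J_{t_k}(P)]\ge\lambda H(Q|P).\tag{14}$$
*The value $H(Q|P)=\infty$ is allowed.*

*Proof.* By (8) and (12), $J_{t_k}(P)=O(k)$. If $J_{t_k}(Q)$ is not $O(k)$, the left side of (13) is infinite. It therefore suffices to prove (14). Put
$$r_k=V_{I_k}(Q_{t_k},P_{t_{k+1}})-J_{I_k}(P).$$
Follow $Q$ until $t_k$, and then steer almost optimally to $P_{t_{k+1}}$. Proposition 2(a) and data processing give
$$J_{t_k}(Q)-J_{t_k}(P)\ge\lambda H_{t_k}(Q|P)-r_k.\tag{15}$$
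Here $H_{t_k}(Q|P)\uparrow H(Q|P)$, and the averages of $r_k$ are bounded above by (11). This proves (14) when $H(Q|P)=\infty$.

Suppose now that $H(Q|P)<\infty$. By Proposition 6 and backward martingale convergence,
$$\mathbb E_P\Big[\frac{dQ}{dP}\Big|\mathcal G_K\Big]\to\mathbb E_P\Big[\frac{dQ}{dP}\Big|X_T\Big]=1\quad\text{in }L^1(P).$$
The last equality holds because the terminal laws agree. Given $\theta\in(0,1)$, choose $K$ so that $P$ and $Q$ are within total variation $\theta$ on $\mathcal G_K$. Extract their common part, by reweighting each with a $\mathcal G_K$-measurable function:
$$P=(1-\theta)P^1+\theta P^2,\qquad Q=(1-\theta)Q^1+\theta Q^2,\qquad P^1=Q^1\text{ on }\mathcal G_K.$$
For $k\ge K$, convexity of $V_{I_k}$ gives
$$r_k\le\big[(1-\theta)J_{I_k}(P^1)-J_{I_k}(P)\big]+\theta\,V_{I_k}(Q^2_{t_k},P^2_{t_{k+1}}).$$
The bracket is at most $\delta_{I_k}$, and $\sum_k\delta_{I_k}\le\Lambda\log2$ by (9).

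The laws $P^2\le P/\theta$ and $Q^2\le Q/\theta$ have the same terminal law, and both satisfy the hypothesis of Proposition 5. So (11) applies to them with $\rho=C$, *independently of $\theta$*. Consequently
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}r_k\le C\theta.$$
Since $\theta$ is arbitrary, (15) yields (14). ∎

The proof of the following compactness statement is in the Appendix. Convergence of path laws means weak convergence on every $[0,t]$, $t<T$.

**Proposition 7.** *(a) If $V_T(\mu_0,\mu_T)<\infty$, the infimum is attained, and the minimizer is an $L$-bridge.*

*(b) Let $P^i$ be $L$-bridges whose marginals $\mu_0^i,\mu^i_T$ converge in $W_2$ to $\mu_0,\mu_T$. Then a subsequence converges to an $L$-bridge for $(\mu_0,\mu_T)$.*

**Theorem 2.** *Under Assumptions 1 and 2, any two laws $\mu_0,\mu_T$ with finite second moments are joined by exactly one $L$-bridge $P$. It has the following properties.*

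*(i) It is Markov and is generated by a state feedback.*

*(ii) It is the only admissible law such that $\limsup_{t\nearrow T}[J_t(Q)-J_t(P)]\ge0$ for every admissible $Q$.*

*(iii) If $\mu_0^i\to\mu_0$ and $\mu_T^i\to\mu_T$ in $W_2$, the corresponding $L$-bridges converge to $P$. In particular, the minimizers of any such sequence of finite-cost problems converge to $P$.*

*Proof.* Let $P,Q$ be two $L$-bridges with the same marginals. Both have cost $O(k)$, so (14) holds in both directions. Adding the two inequalities gives $H(Q|P)+H(P|Q)\le0$. Hence $P=Q$.

For existence, let $\mu^i_T$ be the law obtained by running the prior from $\mu_T$ during $[t_i,T]$. By (3a) and (6), $W_2(\mu_T^i,\mu_T)^2\le C2^{-i}$. By Proposition 3, $V_T(\mu_0,\mu^i_T)<\infty$. Proposition 7 now provides an $L$-bridge.

Property (i) is Proposition 2(c). Property (ii) follows from Theorem 1 and the observation after Definition 1. Property (iii) follows from Proposition 7 and uniqueness. ∎

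We finally turn to individual paths. For a control $u$ on $[0,T)$ with state $X$, define the random variable
$$\mathsf r(u)=\limsup_{t\nearrow T}\frac{\ell_t}{\log\frac1{T-t}},\qquad\ell_t=\int_0^tL(s,X_s,u_s)\,ds.$$
Since $\ell_t$ is nondecreasing, $\mathsf r(u)\log2=\limsup_k\ell_{t_k}/k$. Let $B_k(y)$ be the unit ball of $d_k$ about $y$. Define the *local codimension* of the target by
$$c(y)=\limsup_{k\to\infty}\frac2k\log_2\frac{\mu_T(B_k(y))}{\mathrm{vol}\,B_k(y)}.$$
In case (E2), this is $n$ minus the lower local dimension of $\mu_T$ at $y$.

**Theorem 3.** *Under Assumptions 1 and 2, let $(X^*,u^*)$ be the state and feedback control of the $L$-bridge for $(\mu_0,\mu_T)$.*

*(a) Let $u$ be any control on $[0,T)$, with state $X$ and any initial condition, coupled with $X^*$ in any way. Then $\mathsf r(u^*)\le\mathsf r(u)$ almost surely on the event $\{X_t\to X_T^*\}$.*

*(b) There is a Borel function $\kappa$ such that $\mathsf r(u^*)=\kappa(X^*_T)$ almost surely, and*
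$$\frac\lambda2\,c(y)\le\kappa(y)\le\frac\Lambda2\,c(y)\quad\text{for }\mu_T\text{-almost every }y.$$
*In particular, $\kappa=c$ when $L=|u|^2$.*

*Proof.* (a) Fix $0<\gamma<\gamma'$ and $D>0$. Let $G_k$ be the event on which
$$X_t\to X^*_T,\qquad\|X^*_0\|+\sup_t\|X_t\|\le D,\qquad\ell_{t_j}\le D+\gamma j\ \text{ for all }j,\qquad\ell^*_{t_k}\ge\gamma'k.$$
It suffices to show that $\Pr(G_k)<k^{-2}$ for large $k$. The claim then follows from the Borel–Cantelli lemma, applied to all rational $\gamma,\gamma',D$.

Suppose that $\Pr(G_k)\ge k^{-2}$. Let $\hat Q$ and $\hat P$ be the laws of the competing and optimal paths given $G_k$. By (F2), conditioning changes each control by a drift $v$ with $\mathbb E\int_0^T|v|^2dt\le4\log k$. Since $\sqrt L$ is Lipschitz,
$$\sqrt{J_{t_j}(\hat Q)}\le\sqrt{D+\gamma j}+\sqrt{2\Lambda\log k},\qquad\sqrt{J_{t_k}(\hat P)}\ge\sqrt{\gamma'k}-\sqrt{2\Lambda\log k}.$$
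By (8) for $\hat Q$ and (12) for $\hat P$, both laws have $\mathcal E_{t_j}=O(j+\log k)$. Their terminal laws agree. Applying (11) with $N=2k$, we find $j\in[k,k+\sqrt k]$ such that
$$V_{I_j}(\hat Q_{t_j},\hat P_{t_{j+1}})=O(\sqrt k).$$
Proposition 3 also gives $V_{I_0}(\hat P_0,\hat Q_{t_1})=O(\log k)$.

We can therefore start from $\hat P_0$, follow $\hat Q$ during $[t_1,t_j]$, and end at $\hat P_{t_{j+1}}$. By Proposition 2(b),
$$\gamma'k-o(k)\le J_{t_{j+1}}(\hat P)\le J_{t_j}(\hat Q)+O(\sqrt k)+2\Lambda\log k\le\gamma k+o(k).$$
This is impossible for large $k$.

(b) Apply (a) to two copies of the bridge that are conditionally independent given a common endpoint. Their rates agree almost surely, so the rate is a function $\kappa$ of the endpoint.

Both bounds use the following consequence of (F1) and the law of large numbers for continuous martingales. If $Z_k$ is the density on $\mathcal F_{t_k}$ of a controlled law $Q$ with respect to its prior, then $Q$-a.s.
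$$\log Z_k=\big(\tfrac12+o(1)\big)\int_0^{t_k}|u^Q|^2dt+O(1).\tag{16}$$
Note also that, by (3b), the ball in (3c) may be centred at $x$ after a change of constants.

*Lower bound.* Fix $0<\gamma<\gamma'$. Let $E_k$ be the set of $y$ with $\mu_T(B_k(y))\ge e^{\gamma'k}\,\mathrm{vol}\,B_k(y)$, and let $U_k$ be its open $k^2$-neighbourhood for $d_k$. Take a maximal disjoint family of unit balls centred in $E_k$. The concentric balls of radius $k^2+2$ cover $U_k$, so (3b) gives $\mathrm{vol}\,U_k\le Ck^Ce^{-\gamma'k}$.

The densities $p_{[0,t_k]}(x,\cdot)$ are uniformly bounded for $\|x\|\le D$ and $k\ge1$. So, for the bridge $P$,
$$P\{\|X_0\|\le D,\ Z_k\le e^{\gamma k},\ X_{t_k}\in U_k\}\le C_Dk^Ce^{-(\gamma'-\gamma)k},$$
which is summable. On $\{\kappa(X_T)\log2<\lambda\gamma\}$, (7) and (16) give $Z_k\le e^{\gamma k}$ eventually. Hence $X_{t_k}\notin U_k$ eventually on this event.

By (10) and (12), $\mathbb E\,d_k(X_{t_k},X_T)^2=O(k)$, so almost surely $d_k(X_{t_k},X_T)<k^2$ eventually. On the same event, therefore, $X_T\notin E_k$ eventually, and $c(X_T)\log2\le2\gamma'$. Varying $\gamma,\gamma'$ gives $\lambda c\le2\kappa$.

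*Upper bound.* Fix $\gamma\in\mathbb R$ and $D>0$ such that the set
$$E=\{y:\|y\|\le D,\ \mu_T(B_k(y))\le De^{\gamma k}\,\mathrm{vol}\,B_k(y)\text{ for all }k\}$$
has positive $\mu_T$-measure. Let $Q$ be the prior started at $o$ and pinned at a point drawn from $\mu_T(\cdot|E)$. Its densities are
$$Z_k=\int\frac{p_{[t_k,T]}(X_{t_k},y)}{p_{[0,T]}(o,y)}\,\mu_T(dy|E).$$
The denominator is bounded below on $E$. For a $d_k$-ball $B(x,r)$, cover $E\cap B(x,r)$ by unit balls centred at a maximal $1$-separated subset. By (3b),
$$\mu_T(E\cap B(x,r))\le CDe^{\gamma k}\,\mathrm{vol}\,B(x,r+1).$$
Summing (3c) over annuli gives the deterministic bound $Z_k\le C_Ee^{\gamma k}$. This forces $\gamma\ge0$.

Thus $Q$ is controlled, and its paths converge by Proposition 4. Its terminal law is $\mu_T(\cdot|E)$. Indeed, when the pin is $y$, the density of $X_{t_k}$ is at most $C_D\,p_{[t_k,T]}(\cdot,y)$, which concentrates at $y$. By (7) and (16), $\mathsf r(u^Q)\log2\le\Lambda\gamma$ almost surely.

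Couple $Q$ with the bridge so that the endpoints agree whenever $X_T^*\in E$. Part (a) gives $\kappa\log2\le\Lambda\gamma$ almost everywhere on $E$. Every $y$ with $c(y)\log2<2\gamma$ belongs to $E$ for large $D$. Hence $2\kappa\le\Lambda c$. ∎

## VI. Examples

We first return to singular covariances, now with general weights.

**Corollary 1.** *Let $(A,B)$ be constant and controllable, and let $L=u'Ru+\zeta'S\zeta$ with $R\succ0$, $S\succeq0$. Let the marginals be centred Gaussian, with any covariances $\Sigma_0,\Sigma_T\succeq0$. Then the $L$-bridge is Gaussian and its feedback is linear.*

*For $R=\mathrm{Id}$ and $S=0$, it is the evolution constructed in [1], and almost surely*
$$\limsup_{t\nearrow T}\frac{\int_0^t|u^*|^2ds}{\log\frac1{T-t}}=\sum_{j=0}^{n-1}(2j+1)(n_j-n_{j-1}).$$
*Here $n_{-1}=0$, $n_j=\operatorname{rank}N'[B,AB,\dots,A^jB]$, and the columns of $N$ form a basis of $\ker\Sigma_T$.*

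*Proof.* Let $\omega,\omega'$ be independent paths of the bridge $P$. The law $Q$ of $(\omega-\omega')/\sqrt2$ is admissible, and $J_t(Q)\le J_t(P)$ for all $t$. By (13), $Q=P$. Thus $P$ is symmetric and invariant under normalized sums, so it is Gaussian by the central limit theorem. The conditional expectations in the proof of Proposition 2(c) are then linear.

The feedback of [1] is admissible by [1, Theorem 2]. Its gain comes from a solution of the Riccati equation on $[0,T)$. Completing the square, as in Section II, shows that it is an $L$-bridge.

Finally, let $y\in\operatorname{range}\Sigma_T$. The ratio defining $c(y)$ is comparable to the reciprocal volume of the projection of the ellipsoid $B_k(y)$ onto $\ker\Sigma_T$, that is, to $\det(N'M_{[t_k,T]}N)^{-1/2}$. Its exponent is read from (4) with $s=T$. Apply Theorem 3(b). ∎

For the inertial particle of [1], the coefficient is $1$ if the final velocity is fixed, $3$ if the final position is fixed, and $4$ if both are.

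The second application prescribes only a set on which to land.

**Corollary 2.** *In case (E2), let $K\subset\mathbb R^n$ be a nonempty Borel set. For every control, almost surely on the event that $X_t$ converges to a point of $K$,*
$$\limsup_{t\nearrow T}\frac{\int_0^t|u|^2ds}{\log\frac1{T-t}}\ge n-\dim_HK.$$
*For every $\varepsilon>0$ and every initial law with finite second moment, some feedback lands in $K$ almost surely, with this upper limit at most $n-\dim_HK+\varepsilon$.*

*Proof.* Take $L=|u|^2$. Let $G$ be the event that $X_t$ converges to a point in a given bounded part of $K$, and suppose $\Pr(G)>0$. Let $\mu_T$ be the law of the limit given $G$. Couple the control with a bridge to $\mu_T$ so that the endpoints agree on $G$. A measure carried by $K$ has lower local dimension at most $\dim_HK$ almost everywhere [25]. Theorem 3 gives the lower bound.

For $0<s<\dim_HK$, Frostman's lemma [25] provides a compactly supported probability measure on $K$ that gives mass $O(r^s)$ to balls of radius $r$. For this target $c\le n-s$, and Theorem 3(b) applies. If $\dim_HK=0$, use a point mass. ∎

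## VII. Concluding remarks and future directions

Under Assumptions 1 and 2, steering remains well posed when the cost is infinite. Optimality on initial intervals, comparison of running costs, and regularization of the marginals all select the same evolution. Within this class of systems, this settles both questions of [1], for nonlinear dynamics, non-Gaussian marginals and non-entropic costs.

Three limitations should be noted.

- The closed loop is constructed as a weak solution. Regularity of the feedback is not addressed.
- For time-varying linear systems, (3a) is stronger than the mere invertibility of the Gramians assumed in [1].
- The input and noise matrices may differ, but they must have the same range.

Some restriction of the last kind is necessary. If a linear system has a noisy direction orthogonal to all inputs, and its second moments stay bounded, that component has a drift of finite energy. Its terminal law is then absolutely continuous, so point targets cannot be reached. We leave open the case in which the input range is strictly larger than the noise range. We also leave open a geometric formula for $\kappa$ when $\lambda<\Lambda$.

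## Appendix

### A. Proof of Proposition 1

By (3a) and (3b), $\mathrm{vol}\,B_I(y,1)\le C(|I|/|I'|)^C\,\mathrm{vol}\,B_{I'}(y,1)$. With (3c), this gives (5).

Start the prior from any $z$ at any time $s\in I$. Summing (3c) over annuli and using $d_I\le C_0d_{[s,b]}$ gives $\Pr\{d_I(z,X_b)\ge r\}\le Ce^{-r^2/C}$. If the path reaches distance $2r$ from $X_a$ at a stopping time $\tau$, then $X_b$ is at distance at least $r$ from $X_a$ or from $X_\tau$. The strong Markov property therefore gives, for every initial law,
$$\mathbb E_\Pi\exp\Big(C^{-1}\sup_{t\in I}d_I(X_a,X_t)^2\Big)\le C.\tag{17}$$
Now (6) follows from (2) and (F1).

Since $L\ge0$ and $\nabla^2_uL\preceq\Lambda\,\mathrm{Id}$, we have $|\nabla_uL|^2\le2\Lambda L$. This is the Lipschitz bound. If $\bar u(t,x)$ minimizes $L(t,x,\cdot)$, then $L\ge\frac\lambda2|u-\bar u|^2$. Setting $u=0$ gives $|\bar u|\le C(1+\|x\|)$, and (7) follows. Integrating (7) and using (6) gives the first part of (8), as well as
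$$\mathcal E_t\le CJ_t+C\int_0^t(1+m(P_0)+\mathcal E_s)\,ds.$$
Gronwall's lemma gives the second part.

For a mixture, write $\theta_1=1-\theta$ and $\theta_2=\theta$. The chain rule for entropy gives
$$\sum_i\theta_iH(P^i|\Pi^{P_0^i})=H(P|\Pi^{P_0})+\mathcal I-\mathcal I_0,\tag{18}$$
where $\mathcal I_0\ge0$ is the quantity $\mathcal I$ for the initial laws. Also $\mathcal I\le\chi(\theta)$, since $P^i\le P/\theta_i$. So the mixture is controlled exactly when its components are.

Its control is $u^P=\sum_i\pi_iu^{P^i}$, where $\pi_i(s)=\theta_i\,dP^i/dP$ on $\mathcal F_s$. The Jensen gap $\sum_i\pi_iL(u^{P^i})-L(u^P)$ lies between $\lambda$ and $\Lambda$ times the corresponding gap for $\frac12|u|^2$. By (18), the expected integral of the latter over $[0,t]$ is $\mathcal I-\mathcal I_0$. This proves the assertions about $\delta_I$. The same argument applies on any interval and gives the convexity of $V_I$. ∎

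### B. Proof of Proposition 7

*Compactness and lower semicontinuity.* Consider controlled laws on $[0,t]$, $t\le T$, with bounded energies and $W_2$-convergent initial laws. Their priors converge weakly. By (2) the laws are tight, and by (F1) every limit is controlled.

Let $L^*$ be the Legendre transform of $L$ in $u$. Then
$$J_t(P)=\sup_z\mathbb E_P\Big[\int_0^tz\cdot dY-\int_0^tL^*(s,X_s,z_s)\,ds\Big],$$
where $z$ ranges over adapted step processes whose values are bounded continuous functions of the past. Indeed, such processes are dense among square-integrable predictable ones, and equality holds at $z=\nabla_uL(s,X_s,u^P_s)$.

For fixed $z$, the bracket is a continuous function of the path. Its negative part is uniformly integrable along the sequence, because $L^*(s,x,z_s)\le C_z(1+\|x\|)$ and the second moments of $X$ and $Y$ are bounded. Hence $J_t$ is lower semicontinuous along the sequence.

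(a) Apply this to a minimizing sequence on $[0,T]$, using (8). The minimizer has bounded moments by (6), and is optimal on every shorter initial interval.

(b) By (12) and a diagonal argument, a subsequence of $P^i$ converges to a controlled law $P$ with bounded second moments. By (10) and (12), $W_2(P_t^i,\mu_T^i)\to0$ as $t\nearrow T$, uniformly in $i$. So $P$ is admissible.

By Helly's theorem, we may assume that $s\mapsto\mathcal E_s(P^i)$ converges pointwise. Let $t$ be a continuity point of the limit, and fix $b\in(t,T)$. Let $Q$ be controlled on $[0,t]$, with marginals $P_0$ and $P_t$. We show that $J_t(P)\le J_t(Q)$. This suffices, since such $t$ accumulate at $T$.

*Step 1: adjusting the initial law.* Extend $Q$ to $[0,b]$ by the zero control. Choose $X^i_0\sim\mu^i_0$, optimally coupled to $X_0$ by means of independent randomness. Solve (1) from $X_0^i$ with the same input $Y$, and call the resulting law $Q^i$.

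Then $X^i\to X$ uniformly in probability under the prior, and hence under $Q$. The variables $\sup_s\|X_s^i\|^2$ are uniformly integrable under $Q$. This follows from the $W_2$-convergence, from (17), and from Young's inequality $xy\le x\log x+e^y$, because the density of $Q$ is fixed and has finite entropy. By (7),
$$\limsup_iJ_a(Q^i)\le J_a(Q)\qquad(t\le a\le b).$$

*Step 2: closeness in total variation.* Let $a\in(t,b)$. By Scheffé's lemma, $x\mapsto p_{[t,a]}(x,\cdot)$ is continuous in $L^1$. Both $Q^i_t$ and $P^i_t$ converge weakly to $P_t$. So the total variation distance between $Q^i_a=Q_t^ip_{[t,a]}$ and $P^i_tp_{[t,a]}$ tends to zero. By Pinsker's inequality, the latter law is within $\mathcal E_{[t,a]}(P^i)^{1/2}$ of $P^i_a$.

Given $\theta\in(0,1)$, we can therefore choose $a$ with $0<a-t\le\min(\theta,\frac{b-t}2)$ such that $Q_a^i$ and $P^i_a$ are within $\theta$ for all large $i$.

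*Step 3: correcting the remainder.* Extracting the common part, write
$$P^i=(1-\theta)P^{i,1}+\theta P^{i,2},\qquad Q^i_a=(1-\theta)P_a^{i,1}+\theta\alpha^i.$$
Let the common part follow $P^{i,1}$, and steer $\alpha^i$ to $P^{i,2}_b$ by Proposition 3. Using (9), and (12) for $P^{i,2}$, we get
$$V_{[a,b]}(Q^i_a,P^i_b)\le J_{[a,b]}(P^i)+\Lambda\chi(\theta)+C_{t,b}\,\theta\Big(1+\log\frac1\theta+m(\alpha^i)+m(P_0^{i,2})+m(P_T^{i,2})\Big).$$
The measures $\theta\alpha^i$, $\theta P_0^{i,2}$, $\theta P_T^{i,2}$ have mass $\theta$ and are dominated by $Q^i_a$, $\mu_0^i$, $\mu^i_T$, respectively. By uniform integrability, the terms after $J_{[a,b]}(P^i)$ are at most some $\varepsilon(\theta)$, which is independent of $i$ and tends to zero with $\theta$.

Since $P^i$ is optimal on $[0,b]$,
$$J_t(P^i)+J_{[a,b]}(P^i)\le J_b(P^i)\le J_a(Q^i)+J_{[a,b]}(P^i)+\varepsilon(\theta).$$
Cancel the common term and let $i\to\infty$. This gives $J_t(P)\le J_a(Q)+\varepsilon(\theta)$. Letting $\theta\to0$ completes the proof. ∎
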